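# THE PATHS OF CONJUGATE RESIDUALS AND CONJUGATE GRADIENTS IN FINITE PRECISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a trust-region method, the conjugate residual method (CR) or the conjugate gradient method (CG) is stopped where the polygonal path through its iterates meets a sphere. Rounding errors can change the $k$th iterate completely. We prove that the path is nevertheless stable. Suppose that the matrix is positive definite, that each operation has normwise relative error at most $\epsilon$, and that the condition number and the inverse of the relative stopping tolerance are at most a small fixed power of $1/\epsilon$. Without reorthogonalization, the computed path then stays close to the exact path *for the same data*. Relative to the norm of the solution, the distance is $O(1/\log(1/\epsilon))$ for CR and $O(1/\sqrt{\log(1/\epsilon)})$ for CG, with absolute constants. Both orders are sharp in this error model. Inside a trust region, the bounds hold relative to the radius, up to a factor logarithmic in the ratio of the norm of the solution to the radius.

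**Key words.** conjugate residual method, conjugate gradient method, trust-region method, finite precision, forward stability

**AMS subject classifications.** 65F10, 65G50, 65K05, 90C30

## 1. Introduction

Newton-type methods for large optimization problems obtain their steps from the system

$$Hs=-g \tag{1}$$

or from the trust-region subproblem

$$\underset{s}{\text{minimize}}\ \ g^Ts+\tfrac12 s^THs\quad\text{subject to }\|s\|\le\Delta. \tag{2}$$

In this paper $H$ is symmetric positive definite, $g\neq0$, and $s_*=-H^{-1}g$.

The conjugate gradient method (CG) and the conjugate residual method (CR) (Hestenes and Stiefel (1952), Stiefel (1955)) serve both problems. We call the polygon through the iterates $s_0=0,s_1,\dots$ the *path* of the method. In exact arithmetic the norm increases along the path (Steihaug (1983), Fong and Saunders (2012)). The truncated step $s(\Delta)$ for (2) is the point of the path with norm $\Delta$, or $s_*$ if there is none. Dahito and Orban (2019) built linesearch and trust-region methods on CR, found it competitive with CG, and called for a finite-precision analysis.

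The obstacle is that both methods lose orthogonality, after which the computed $k$th iterate need not resemble the exact one. Greenbaum (1989) and Paige (2019) relate the computation to an exact process on a different, larger matrix. Other work bounds the convergence rate or the final accuracy (Musco, Musco, and Sidford (2018), Bake, Carson, and Ma (2025)). These results do not locate the computed step relative to $s(\Delta)$. Comparisons with exact arithmetic on the same data proceed iteration by iteration. They require a regular spectral distribution (Chen and Trogdon (2024)) or a precision that depends on the dimension and the conditioning (Sinha (2026)).

Experiments suggest that more is true. Once the delay is accounted for, the computed iterates appear to stay in a narrow "tunnel" around the exact ones. See Liesen and Strakoš (2013, section 5.9.1), Gergelits, Hnětynková, and Kubínová (2018), and Carson, Liesen, and Strakoš (2024). To our knowledge, no general bound of this kind has been proved.

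We prove that such a tunnel exists for the standard implementations of CR and CG, and we determine the order of its worst-case width. The result holds for every distribution of eigenvalues, provided that the condition number and the inverse tolerance are at most a small power of the inverse error level $1/\epsilon$. Relative to $\|s_*\|$, the width is of order $1/\log(1/\epsilon)$ for CR and $1/\sqrt{\log(1/\epsilon)}$ for CG. In this worst-case sense, the path of CR is more stable than that of CG.

The proof compares the two computations at equal residual levels instead of equal iteration counts. It draws on three earlier ideas.

- The recurrence coefficients are the lengths and masses of a string (Kac and Krein (1974)).
- Quadrature identities for CG survive rounding because they need only local orthogonality (Strakoš and Tichý (2002)).
- The proof of the ordering theorem of de Branges (1968) uses two analytic functions that cannot be large at the same point; see also Romanov (2014). We need a quantitative form of that argument.

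Section 2 states the results. Section 3 gives the relations that survive rounding, and section 4 proves a lemma on analytic functions. We compare the two computations in section 5 and deduce the upper bounds in section 6. Section 7 contains the lower bounds, and section 8 discusses limitations.

**Notation.** Norms are Euclidean, $b=-g$, and $a_+=\max(a,0)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $a\lesssim a'$ for $a\le Ca'$, and $a\asymp a'$ if also $a'\lesssim a$.

## 2. CR and CG in finite precision

Both methods start from $s_0=0$ and $r_0=p_0=b$.

**Algorithm 1** CR for (1). Set $q_0=Hr_0$ and $\zeta_0=r_0^Tq_0$. For $j=0,1,\dots$:

- $\alpha_j=\zeta_j/q_j^Tq_j$, $\quad s_{j+1}=s_j+\alpha_jp_j$, $\quad r_{j+1}=r_j-\alpha_jq_j$
- $\zeta_{j+1}=r_{j+1}^T(Hr_{j+1})$, $\quad\beta_j=\zeta_{j+1}/\zeta_j$
- $p_{j+1}=r_{j+1}+\beta_jp_j$, $\quad q_{j+1}=Hr_{j+1}+\beta_jq_j$

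**Algorithm 2** CG for (1). For $j=0,1,\dots$:

- $\alpha_j=r_j^Tr_j/p_j^T(Hp_j)$, $\quad s_{j+1}=s_j+\alpha_jp_j$, $\quad r_{j+1}=r_j-\alpha_jHp_j$
- $\beta_j=r_{j+1}^Tr_{j+1}/r_j^Tr_j$, $\quad p_{j+1}=r_{j+1}+\beta_jp_j$

A computation has *error level* $\epsilon$ if

- $b$ is stored with error at most $\epsilon\|b\|$;
- each product $Hp$ has error at most $\epsilon\|H\|\|p\|$;
- each update $p+\alpha q$ has error at most $\epsilon(\|p\|+\|\alpha q\|)$;
- each inner product $p^Tq$ has error at most $\epsilon\|p\|\|q\|$;
- each quotient has relative error at most $\epsilon$.

The errors are otherwise arbitrary. Barring overflow and underflow, floating-point arithmetic with a stored matrix of order $n$ satisfies this model with $\epsilon$ equal to $O(n^{3/2})$ times the unit roundoff.

**THEOREM 1.** *There are absolute constants $c_0>0$ and $C$ with the following property. Let $0<\epsilon<1$, and let $H$ be positive definite with condition number at most $\epsilon^{-c_0}$. Run CR or CG at error level $\epsilon$, stopping no later than the first $j$ with $\|r_j\|\le\epsilon^{c_0}\|g\|$. For $\Delta>0$, set*

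$$\omega=\frac{\log(2+\|s_*\|/\Delta)}{\log(1/\epsilon)}. \tag{3}$$

*Let $\tilde s$ be a point of the computed path such that the path from $0$ to $\tilde s$ lies in the ball $\|s\|\le\Delta$. Then the distance from $\tilde s$ to the exact path of the same method for $(H,g)$ is at most*

$$C\omega\Delta\quad\text{for CR},\qquad C\sqrt\omega\,\Delta\quad\text{for CG}. \tag{4}$$

**COROLLARY 1.** *Under the assumptions of Theorem 1, the following hold.*

1. *If $\epsilon$ is below an absolute constant, the entire computed path lies within $C\|s_*\|/\log(1/\epsilon)$ of the exact path for CR, and within $C\|s_*\|/\sqrt{\log(1/\epsilon)}$ for CG.*
2. *Let $\tilde s$ be the first point of norm $\Delta$ on the computed path, and let $\vartheta\Delta$ be the bound in (4). Then $\|\tilde s-s(\Delta')\|\le\vartheta\Delta$ for some $\Delta'$ with $|\Delta'-\Delta|\le\vartheta\Delta$, and $\|\tilde s-s(\Delta)\|\le C\sqrt\vartheta\,\Delta$.*

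The orders in (4) are attained even when the only error is in the data.

**THEOREM 2.** *For each method and all sufficiently small $\epsilon$, there are a positive definite $H$ with condition number $O(\log^2(1/\epsilon))$, vectors $g$ and $\tilde g$ with $\|\tilde g-g\|\le\epsilon\|g\|$, and a radius $\Delta\asymp\|s_*\|$ with the following property. The exact truncated step for $(H,\tilde g)$ is at distance at least*

$$c\Delta/\log(1/\epsilon)\quad\text{for CR},\qquad c\Delta/\sqrt{\log(1/\epsilon)}\quad\text{for CG}$$

*from the exact path for $(H,g)$. All preceding iterates have residual norm greater than $\epsilon^{c_0}\|g\|$.*

## 3. Local relations

We scale so that $\|H\|=\|b\|=1$, and set

$$N=\log(1/\epsilon),\qquad M=\epsilon^{-c_0},\qquad\rho_{\min}=M^{-4}.$$

Then $\|H^{-1}\|\le M$. A quantity is *moderate* if it is bounded by $CM^C$, and *negligible* if it is bounded by $CM^C\epsilon$, where $C$ does not depend on $c_0$. We write $\doteq$ for equality up to a negligible term. A sum of moderately many negligible terms is negligible.

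Only finitely many such bounds occur below. We fix $c_0$ so that all the moderate bounds are at most $\epsilon^{-1/20}$ for small $\epsilon$. The distance in Theorem 1 is at most $\Delta$, so we may assume that $\omega$, and hence $\epsilon$, is below any given absolute constant. In particular, $N$ is large and $N\le M$.

### 3.1. Runs

A *run* consists of levels $1=\rho_0>\dots>\rho_k\ge0$ with $\rho_{k-1}>\rho_{\min}$, masses $\mu_0,\dots,\mu_{k-1}>0$, and vectors $P_0,\dots,P_{k-1}$. The mass $\mu_j$ is located at level $\rho_j$.

Let $y(v)$ be the continuous function that vanishes for $v\ge1$ and has derivative $-P_j$ on $(\rho_{j+1},\rho_j)$. Put $u(v)=b-Hy(v)$, $u_j=u(\rho_j)$, and $P_{-1}=0$. We require that $k$ and the masses be moderate, and that

$$\begin{aligned}
P_j-P_{j-1}&\doteq\mu_ju_j, & \mu_ju_j^THu_j&\doteq1 &&(j<k),\\
u_j^THP_{j-1}&\doteq0, & \|u_j\|^2&\doteq\rho_j &&(j\le k).
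\end{aligned}\tag{5}$$

The run is *complete* if $\rho_k\le\rho_{\min}$.

We also define $\nu_j=\mu_0+\dots+\mu_j$ and

$$t(v)=\sum_j\mu_j(\rho_j-v)_+,\qquad T(v)=\sum_{\rho_j>v}\rho_j\mu_j,\qquad x(v)=y(v)-vy'(v+).$$

The function $x$ is constant between levels. From the definitions and (5),

$$x(v)\doteq\sum_{\rho_j>v}\rho_j\mu_ju_j,\qquad (y/v)'=-x/v^2,\qquad (t/v)'=-T/v^2. \tag{6}$$

**LEMMA 1.** *In a run, for $\rho_{j+1}\le v\le\rho_j$, we have $\|u(v)\|^2\le v$ up to a negligible term, and*

$$P_j^THP_j\doteq\nu_j,\qquad u(v)^TP_j\doteq v\nu_j. \tag{7}$$

*If also $v\ge\rho_{\min}$, then*

$$v\nu_j\le3M,\qquad v^{3/2}\nu_j\le3\|s_*-y(v)\|. \tag{8}$$

*Moreover, $k\le6M^5$.*

*Proof.* The bound on $\|u(v)\|^2$ follows from (5) by convexity. By (5), replacing $P_{j-1}$ with $P_j$ increases $P^THP$ by $\mu_j$ and $u_j^TP$ by $\rho_j\mu_j$, up to negligible terms. Between levels, $(u^TP_j)'=P_j^THP_j$. Summation gives (7).

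The Cauchy–Schwarz inequality and (7) give $v^2\nu_j\le2u^TH^{-1}u$. Since $u^TH^{-1}u$ is at most both $M\|u\|^2$ and $\|u\|\|s_*-y\|$, we obtain (8). Finally, $\mu_j\ge1/2$ by (5), so $k\le2\nu_{k-1}\le6M^5$. ∎

**LEMMA 2.** *The computation in Theorem 1, continued if necessary, defines a complete run with the following properties.*

- *For CR, $s_j\doteq y(\rho_j)$.*
- *For CG, $s_j=x(\rho_j)$, and $y(\rho_j)$ is a convex combination of $s_0,\dots,s_j$.*
- *Each step of the original computation starts from a level $\rho_j>4\rho_{\min}$.*

*Proof.* Continue the recurrences, without further errors, until $\rho_j\le\rho_{\min}$ or $j\ge M^6$. We verify (5). The bound on $k$ in Lemma 1 then excludes the second alternative.

*CR.* Set $\rho_j=\|r_j\|^2$ for $j\ge1$, and

$$\mu_j=1/\zeta_j,\quad P_j=p_j/\zeta_j,\quad Q_j=q_j/\zeta_j,\quad \ell_j=\alpha_j\zeta_j,\quad Q_{-1}=0.$$

Assume inductively that $\|r_i\|\le2$ and $|r_i^TQ_{i-1}|\le1/4$ for $i\le j$. Since $r_i^THr_i\ge M^{-5}$, the masses are positive and moderate, and $\mu_ir_i^THr_i\doteq1$.

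The error in the recurrence $P_i=P_{i-1}+\mu_ir_i$ is $O(\epsilon)(\|P_{i-1}\|+\mu_i)$, and likewise for $Q_i$. Hence these vectors are moderate, and

$$P_j-P_{j-1}\doteq\mu_jr_j,\qquad Q_j-Q_{j-1}\doteq\mu_jHr_j,\qquad Q_j\doteq HP_j.$$

Thus $r_j^TQ_j\doteq1+r_j^TQ_{j-1}$, which implies $\|Q_j\|\ge1/4$. It follows that $\ell_j=(1+O(\epsilon))/\|Q_j\|^2$ and $1/\ell_j$ are moderate. Now $r_{j+1}\doteq r_j-\ell_jQ_j$ gives

$$r_{j+1}^TQ_j\doteq r_j^TQ_j-1\doteq r_j^TQ_{j-1}.$$

These errors accumulate additively, so $r_{j+1}^TQ_j\doteq0$ and $\|r_{j+1}\|^2\doteq\|r_j\|^2-\ell_j$. This closes the induction and shows that the levels decrease. Summing the updates gives $s_j\doteq y(\rho_j)$ and $r_j\doteq u_j$, and (5) follows. The last assertion follows from the stopping rule.

*CG.* We use the residual smoothing of Hestenes and Stiefel (1952). Define

$$\frac1{\rho_{j+1}}=\frac1{\rho_j}+\frac1{\|r_{j+1}\|^2},\qquad P_j=\frac{s_{j+1}-y(\rho_j)}{\rho_j},$$

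with $\rho_{j+1}=0$ if $r_{j+1}=0$. Then $s_j=x(\rho_j)$. With $\theta=\rho_{j+1}/\rho_j$, we also have

$$y(\rho_{j+1})=\theta y(\rho_j)+(1-\theta)s_{j+1},\qquad(1-\theta)\|r_{j+1}\|^2=\rho_{j+1}. \tag{9}$$

Put $U_j=p_j/\|r_j\|^2$, $U_{-1}=0$, and $a_j=\alpha_j\|r_j\|^2$. While $\rho_j>\rho_{\min}$, the number $1/\|r_j\|$ is moderate. So $U_j$ is moderate and $U_j-U_{j-1}\doteq r_j/\|r_j\|^2$. Also $a_jU_j^THU_j=1+O(M\epsilon)$.

Assume inductively that $\|U_i\|\ge1/2$ for $i\le j$. Then $a_j$, $s_{j+1}$, and $r_{j+1}$ are moderate, and

$$s_{j+1}-s_j\doteq a_jU_j,\qquad r_{j+1}\doteq b-Hs_{j+1},\qquad r_{j+1}^TU_j\doteq r_j^TU_j-1\doteq r_j^TU_{j-1}.$$

Hence $r_{j+1}^TU_j\doteq0$. If $\rho_{j+1}>\rho_{\min}$, summation gives $\|U_{j+1}\|^2\doteq1/\rho_{j+1}\ge1$, which closes the induction.

By (9), $u_{j+1}\doteq\theta u_j+(1-\theta)r_{j+1}$, so $u_j\doteq\rho_jU_j$ for $j<k$. Since $P_j-P_{j-1}=(s_{j+1}-s_j)/\rho_j$, the first line of (5) holds with $\mu_j=a_j/\rho_j^2$. The second line follows from $u_j^Tr_{j+1}\doteq0$ and (9):

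$$\|u_{j+1}\|^2\doteq\theta^2\rho_j+(1-\theta)^2\|r_{j+1}\|^2=\rho_{j+1},$$

$$\rho_ju_{j+1}^THP_j\doteq u_{j+1}^T(u_j-r_{j+1})\doteq\theta\rho_j-(1-\theta)\|r_{j+1}\|^2=0.$$

Finally, $r_j\doteq u_j-\rho_jHP_{j-1}$. If $\rho_j\le4\rho_{\min}$, then (7) and (8) give $\|r_j\|\lesssim M^{-3/2}$, so the original computation takes no step from $s_j$. ∎

### 3.2. The exact run

Without errors, (5) holds with equality and determines the run. Both methods therefore give the same *exact run*, which we continue to level $0$. Its $u_j$ are the CR residuals, and its $P_j$ are multiples of the CR directions.

The residual $u_j$ is orthogonal to $u_j-u_i$ for $i\le j$, and the vectors $HP_j$ are mutually orthogonal (see Dahito and Orban (2019, Theorem 1)). Therefore

$$u_i^Tu_j=\min(\rho_i,\rho_j),\qquad\|HP_j\|^2=1/(\rho_j-\rho_{j+1}).$$

Both exact paths advance by nonnegative combinations of the $u_j$. Hence, if $s$ precedes $s'$ on either path,

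$$\|s'-s\|^2\le\|s'\|^2-\|s\|^2. \tag{10}$$

Since $y(v)=\sum\mu_j(\rho_j-v)_+u_j$, we have $u(v)^Ty(v)=vt(v)$. Since $u'=HP_j$ between levels, Bessel's inequality applies. Thus, for every square-integrable $f$,

$$\sqrt v\,t(v)\le\|y(v)\|,\qquad\Big\|\int fu'\,dv\Big\|^2\le\int f^2\,dv. \tag{11}$$

From now on, plain symbols refer to the exact run and tildes refer to the computed run.

## 4. A lemma on analytic functions

We use the following harmonic measure estimate, stated in its usual form for subharmonic functions.

**THEOREM 3** (Tsuji (1959, Theorem III.67)). *Let $\phi\ge0$ be continuous and subharmonic on $|z|\le R$. Let $\theta(\xi)$ be the angular measure of the part of the circle $|z|=\xi$ where $\phi>0$, with $\theta(\xi)=\infty$ if that part is the whole circle. For $0<r\le R/4$,*

$$\max_{|z|\le r}\phi\le C\exp\Big(-\pi\int_{2r}^{R/2}\frac{d\xi}{\xi\theta(\xi)}\Big)\max_{|z|\le R}\phi.$$

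We also use a consequence of the Poisson formula. If $f$ is analytic on a closed disk and $\log^+|f|$ has mean at most $S$ on its boundary, then $|f|\le e^{3S}$ on the concentric disk of half the radius. We call this the *Poisson bound*.

**LEMMA 3.** *Let $a\ge1$, $R\ge16$, and $w(z)=(1+|z|)/\operatorname{dist}(z,[0,\infty))$. Let $\Phi$ and $\Psi$ be analytic on $|z|\le R$, vanish at $0$, and be bounded by $e^{aR}$. Let $K$ be analytic on this disk cut along $[0,R]$, and suppose that there*

$$|K|\le aw,\qquad|(K+\Phi)(K+\Psi)|\le a^2w^2,\qquad K(-\xi)\ge1/a\quad(0<\xi\le1).$$

*Then $|\Phi(z)|+|\Psi(z)|\le C_a|z|$ for $|z|\le1/2$, where $C_a$ depends only on $a$.*

*Proof.* Constants in this proof may depend on $a$. We first bound one of the two functions.

The assumptions give $\min(|\Phi|,|\Psi|)\le2aw$, which is at most $4a|z|$ when $|\operatorname{Im}z|\ge1$. Thus the subharmonic functions

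$$\phi_1=\log^+|\Phi/(4az)|,\qquad\phi_2=\log^+|\Psi/(4az)|$$

are simultaneously positive only in the strip $|\operatorname{Im}z|<1$. Both are at most $aR$.

On the circle $|z|=\xi\ge8$, the strip has angular measure at most $2\pi/\xi$. If both $\theta_i$ are finite, then $\theta_1+\theta_2\le2\pi(1+1/\xi)$. Otherwise one of them is at most $2\pi/\xi$. In either case,

$$\pi/\theta_1+\pi/\theta_2\ge2-2/\xi.$$

Apply Theorem 3 with $r=4$ to both functions and multiply. The product of their maxima on $|z|\le4$ is at most $C(aR)^2R^{-2}$. By symmetry, we may therefore assume that

$$|\Psi(z)|\le C_1|z|\qquad(|z|\le4),\quad C_1\ge1.$$

We now bound $\Phi$. Let $f=K+\Psi$ on $\Omega=\{|z|<4\}\setminus[0,4)$, and let $\xi_0=1/(2aC_1)$. Then

$$|f(-\xi_0)|\ge1/(2a),\qquad|f(z)|\le C/\operatorname{dist}(z,\partial\Omega).$$

Let $\psi$ map the unit disk conformally onto $\Omega$, with $\psi(0)=-\xi_0$. Koebe's distortion theorem gives $\operatorname{dist}(\psi(\zeta),\partial\Omega)\ge c(1-|\zeta|)^2$. Hence the area integral of $\log^+|f\circ\psi|$ is at most $C$. By the sub-mean-value inequality at $0$, so is that of $\log^+|1/(f\circ\psi)|$.

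By Schwarz reflection, $\psi^{-1}$ extends conformally across each side of the segment $[1,2]$. Its derivative is therefore bounded below on the cut annulus $1\le|z|\le2$. So $\log^+|1/f|$ has bounded integral over that annulus.

Because $|\Phi|\le aw+a^2w^2/|f|$, the same holds for $\log^+|\Phi|$. The Poisson bound on a suitable circle of the annulus gives $|\Phi|\le C$ for $|z|\le1/2$. The Schwarz lemma completes the proof. ∎

## 5. Comparison at equal levels

Write $\delta(v)=t(v)-\tilde t(v)$. Part 1 of the next result suffices for CR. The other parts are needed for CG.

**PROPOSITION 1.** *Let $1/4\le\Delta\le M^2$, and let $\omega$ in (3) be sufficiently small. Suppose that $\rho_{\min}<\rho\le1$ and $\|y(\rho)\|\le\Delta$. There are $\sigma\asymp\sqrt\rho/(\omega\Delta)$ and $0<\gamma\le\rho$ such that the following hold for $\rho\le v\le2\rho$, where $\Pi$ is the spectral projector of $H$ for $[0,N\sigma]$.*

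1. $|\delta(v)|\lesssim1/\sigma$ *and* $\|y(v)-\tilde y(v)\|\lesssim\omega\Delta$.
2. $\|\Pi(u(v)-\tilde u(v))\|+\sigma\|\Pi(y(v)-\tilde y(v)-\delta(v)u(v))\|\lesssim(\gamma+v-\rho)^{1/2}$.
3. *Each run has total mass at most $C/(\sigma\gamma)$ in $[\rho,\rho+\gamma]$.*

*Proof.* We may assume that both runs satisfy

$$\sqrt v\,t(v)\le2\Delta,\qquad\|y(v)\|\le2\Delta\qquad(v\ge\rho). \tag{12}$$

Indeed, the exact run satisfies these bounds with $\Delta$ in place of $2\Delta$, by (10) and (11). If the computed run violated (12), we could apply part 1 at the highest level where equality is reached. Both quantities would be at most $\Delta+C\omega\Delta<2\Delta$ there, a contradiction.

Steps 1 and 2 apply to either run. Primes denote derivatives in $v$.

*Step 1: the scalar recurrence.* For $z\in\mathbb C$, call $f(v)$ a *solution* if it is continuous, linear between levels, and satisfies

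$$f'(\rho_j-)-f'(\rho_j+)=z\mu_jf(\rho_j).$$

Let $B(v,z)$ and $A(v,z)$ be the solutions equal to $1$ and to $v$, respectively, for $v\ge1$. They are polynomials in $z$, and $BA'-B'A=1$. With $E(v)=\sum\mu_j(\rho_j-v)_+^2$,

$$B=1-zt+O(z^2),\qquad A=v-z(vt+E)+O(z^2). \tag{13}$$

Consider an interval of length $\ell$ and total mass $\mu$. For any $a>0$, the quantity $|f|+|f'|/a$ grows across it by a factor of at most $\exp(a\ell+|z|\mu/a)$. Taking $a=(1+\sqrt{|z|\ell\mu})/\ell$ shows that $|f|+\ell|f'|$ grows by a factor of at most $\exp(1+3\sqrt{|z|\ell\mu})$.

Let $L=2+\|s_*\|/\Delta$, and cut $[\rho,\infty)$ at the points $\rho+2^i\rho/L$, $i\ge0$. Only $O(\log M)$ pieces meet $[\rho,4]$. We bound $\ell\mu$ on them using (8) and (12).

- The first piece has $\ell\mu\le3\Delta/\sqrt\rho$.
- There are $O(\log L)$ pieces $(\rho+\ell,\rho+2\ell]$ with $\ell\le\rho$. Together they satisfy $\sum\ell\mu\le t(\rho)\le2\Delta/\sqrt\rho$.
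- Each remaining piece has $\ell\mu\le2t(\rho+\ell/2)\lesssim\Delta/\sqrt\ell$.

The Cauchy–Schwarz inequality and a geometric sum give

$$\sum\sqrt{\ell\mu}\lesssim(\Delta\log L/\sqrt\rho)^{1/2}=(N\omega\Delta/\sqrt\rho)^{1/2}.$$

Set $\sigma=c\sqrt\rho/(\omega\Delta)$ and $R=N\sigma$, with $c$ small. For $|z|\le R$, the matrix that carries $(f,f')$ from any point of $[\rho,4]$ to any lower one then has norm at most a moderate multiple of $\epsilon^{-1/10}$. The numbers $R$ and $1/\sigma$ are moderate.

*Step 2: what the scalars determine.* Let $\rho\le v\le4\rho$. By (5), the component of $u$ along an eigenvector with eigenvalue $\lambda$ obeys the recurrence with $z=\lambda$, with forcing terms that are the components of negligible vectors. Step 1 gives

$$\|\Pi(u(v)-B(v,H)b)\|\le\epsilon^{1/2}. \tag{14}$$

For the exact run, $u(v)=B(v,H)b$.

For $|z|\le R$ off $[0,\infty)$, put $Z=(H-z)^{-1}$ and

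$$\chi=A+z(b^TZb)B,\qquad G=B\chi,\qquad\Gamma=v+zu^TZu.$$

Then $\chi$ is a solution and $B\chi'-B'\chi=1$. Both $G$ and $\Gamma$ are quadratic in $v$ between levels, and they agree for $v\ge1$. On crossing $\rho_j$ downward, the product of two solutions obeys

$$G'\leftarrow G'+2z\mu_jG,\qquad\tfrac12G''\leftarrow\tfrac12G''+z\mu_jG'+z^2\mu_j^2G, \tag{15}$$

with the old values on the right.

The function $\Gamma$ nearly obeys the same rules. With $Q=HP_{j-1}$, just above $\rho_j$ we have $\Gamma'=1+2zu^TZQ$ and $\frac12\Gamma''=zQ^TZQ$. Replace $Q$ with $Q+\mu_jHu$ and use $ZH=I+zZ$. The increments of $\Gamma'$ and $\frac12\Gamma''$ are

$$2z\mu_j(\|u\|^2+zu^TZu)$$

and

$$2z\mu_j(u^TQ+zu^TZQ)+z\mu_j^2(u^THu+z\|u\|^2+z^2u^TZu).$$

By (5), these agree with (15) up to a negligible multiple of $1+\|Z\|$. The rules for a product of solutions amplify errors by at most a constant times the square of the bound in step 1. Therefore

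$$|G-\Gamma|+|G''-\Gamma''|\le\epsilon^{1/2}(1+\|Z\|). \tag{16}$$

Now write $\Gamma=(v-\|u\|^2)+u^THZu$. The first term is nonnegative up to a negligible error. Up to such an error we also have

$$v/(1+\sigma M)\le\Gamma(v,-\sigma)\le v.$$

So $1/\Gamma(v,-\sigma)$ is moderate, and the errors in (14) and (16) can be absorbed in all the estimates below.

Let $w=(\sigma+|z|)/\operatorname{dist}(z,[0,\infty))$. For $\lambda\ge0$,

$$|z|/|\lambda-z|\le w,\qquad(\lambda+\sigma)/|\lambda-z|\le2w.$$

Also $\|Z\|\le w/\sigma$, and $\|Z\|\le M$ for $z<0$. Hence, for $0<\xi\le\sigma$,

$$|G(v,z)|\lesssim wG(v,-\sigma),\qquad G(v,-\xi)\gtrsim G(v,-\sigma)+u^TH(H+\xi)^{-1}u. \tag{17}$$

We need one more property at $z=-\sigma$. The Wronskian identity gives $G'^2=1+2GG''$, and $\Gamma''\le0$, so $|G'|\le2$. Hence

$$-B'/B=(1-G')/(2G)\le3/(2G).$$

At $z=-\sigma$, the function $B$ is positive, decreasing, and convex in $v$. Thus $B\ge B(v)/2$ on $[v,v+G(v)/3]$. Since $-B'(v-)=\sigma\sum_{\rho_j\ge v}\mu_jB(\rho_j)$, we obtain

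$$|G'|\le2,\qquad\sum_{v\le\rho_j\le v+G/3}\mu_j\le\frac3{\sigma G},\qquad\text{where }G=G(v,-\sigma). \tag{18}$$

*Step 3: two analytic functions.* Fix $v\in[\rho,4\rho]$ and define

$$d=\Pi\big(B(v,H)-\tilde B(v,H)\big)b,\qquad\eta=G(v,-\sigma)+\tilde G(v,-\sigma)+\|d\|^2,$$

$$K=\tfrac12(G+\tilde G-zd^TZd),\qquad\Phi=B\tilde\chi-K,\qquad\Psi=\tilde B\chi-K.$$

Then

$$(K+\Phi)(K+\Psi)=G\tilde G. \tag{19}$$

The poles of $\Phi$ and $\Psi$ at eigenvalues in $[0,R]$ cancel, because $2B\tilde B=B^2+\tilde B^2-(B-\tilde B)^2$. Both functions are therefore analytic on $|z|\le R$. They vanish at $0$ because the two runs are compared at the same level.

We check the other assumptions of Lemma 3. By (17), each of $|G|$, $|\tilde G|$, and $|K|$ is at most $Cw\eta$. For $0<\xi\le\sigma$, (14) and (17) give

$$\|d\|^2=\xi d^T(H+\xi)^{-1}d+d^TH(H+\xi)^{-1}d\lesssim K(-\xi),$$

so $K(-\xi)\gtrsim\eta$. Step 1 gives $|\Phi|,|\Psi|\le e^Nw$ on $|z|=R$. The mean of $\log w$ on a circle of radius at least $\sigma/2$ is bounded. The Poisson bound thus gives $|\Phi|,|\Psi|\le\eta e^{CN}$ on $|z|\le R/2$.

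Apply Lemma 3 in the variable $z/\sigma$, with radius $N/2$, after dividing the functions by $\eta$. We obtain

$$|\Phi(z)|+|\Psi(z)|\lesssim\eta|z|/\sigma\qquad(|z|\le\sigma/2). \tag{20}$$

At $z=-c\sigma$ with $c$ small, both factors on the left of (19) are therefore at least a constant times $\eta$. By (17), $G(v,-\sigma)\tilde G(v,-\sigma)\gtrsim\eta^2$. Thus

$$G(v,-\sigma)\asymp\tilde G(v,-\sigma)\asymp\eta. \tag{21}$$

*Step 4: Taylor coefficients.* Put $D=E-\tilde E$ and $e=-H^{-1}d$. By (14), $e$ differs from $\Pi(y-\tilde y)$ by at most $2M\epsilon^{1/2}$. From (13),

$$\begin{aligned}
\Phi-\Psi&=B\tilde A-\tilde BA=zD+O(z^2),\\
\Phi+\Psi&=zd^TZd-(B-\tilde B)(\chi-\tilde\chi)\\
&=z\,e^THe+z^2\big(\|e\|^2-\delta(v\delta+D)\big)+O(z^3).
\end{aligned}$$

Cauchy's estimates and (20) give

$$|D|\lesssim\eta/\sigma,\qquad\big|\,\|e\|^2-v\delta^2-\delta D\,\big|\lesssim\eta/\sigma^2. \tag{22}$$

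Let $v\le2\rho$, and put $\ell(v)=\frac13\min(G(v,-\sigma),\tilde G(v,-\sigma))\asymp\eta$. Then $\ell(v)\le v$. On $[v,v+\ell(v)]$, we have $|D|\lesssim\eta/\sigma$ by (18), (21), and (22).

The function $D''$ is piecewise constant, with jumps equal to twice the masses. By (18), it varies by at most $C/(\sigma\eta)$ on this interval. The quadratic Taylor polynomial of $D$ at $v+$ is thus also bounded by $C\eta/\sigma$ there. Its linear coefficient, which is $-2\delta(v)$, is consequently at most $C/\sigma$ in magnitude. Together with (22), this gives

$$|\delta|\lesssim1/\sigma,\qquad\|e\|^2\le v\delta^2+C\eta/\sigma^2. \tag{23}$$

Since $\eta\lesssim\rho$, we have $\|e\|\lesssim\sqrt\rho/\sigma$. The remaining components satisfy

$$\|(I-\Pi)(y-\tilde y)\|\le\|u-\tilde u\|/R\lesssim\sqrt\rho/\sigma.$$

This proves part 1. With $\gamma=\ell(\rho)$, part 3 follows from (18), and so does the bound $\eta\lesssim\gamma+v-\rho$.

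For part 2, consider

$$\Xi(z)=(B-\tilde B)\chi-u^THZd.$$

Its poles in $|z|\le R$ cancel, because $u=B(v,H)b$. On $|z|=\sigma/2$, the first term equals $G-K-\Psi$ and is $O(w\eta)$. The second term is at most

$$2w\,(u^TH(H+\sigma)^{-1}u)^{1/2}\|d\|\lesssim w\eta$$

in magnitude. The linear Taylor coefficient of $\Xi$ is $u^Te-v\delta$. By the Poisson bound and Cauchy's estimate, it is $O(\eta/\sigma)$. Using (23),

$$\|e-\delta\Pi u\|^2\le\|e\|^2-2\delta u^Te+v\delta^2\lesssim\eta/\sigma^2.$$

This inequality, $\|d\|^2\le\eta$, and (14) give part 2. ∎

## 6. The computed paths

We prove Theorem 1 first for $1/4\le\Delta\le2\|s_*\|$.

One observation serves both methods. Suppose that $\rho>\rho_{\min}$ and that $\|\tilde y(v)\|\le\Delta$, up to a negligible term, for all $v\ge\rho$. Then

$$\|y(\rho)\|\le2\Delta. \tag{24}$$

Otherwise, apply Proposition 1 with radius $2\Delta$ at the level where $\|y\|=2\Delta$. It gives $\|\tilde y\|\ge2\Delta-C\omega\Delta$ there, a contradiction. Enlarging the radius only decreases the value of (3).

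### 6.1. Conjugate residuals

By Lemma 2, $\tilde s\doteq\tilde y(\rho)$ for some $\rho$. If $\rho>\rho_{\min}$, then (24) and Proposition 1 give $\|\tilde s-y(\rho)\|\lesssim\omega\Delta$.

If $\rho\le\rho_{\min}$, the residual of $\tilde s$ is $O(M^{-2})$. Then $\|\tilde s-s_*\|\lesssim1/M\lesssim\omega\Delta$. This proves (4) for CR.

### 6.2. Conjugate gradients

The CG path moves while the level is fixed, so we must also choose where to stop on the exact path.

Let $\tilde s$ lie on the computed segment from $s_j$ to $s_{j+1}$, and put $\rho=\tilde\rho_j>4\rho_{\min}$. Then $\tilde s=\tilde y(\rho)+\rho\tilde P$, where $(\tilde P,\tilde\nu)$ is a convex combination of $(\tilde P_{j-1},\tilde\nu_{j-1})$ and $(\tilde P_j,\tilde\nu_j)$, with $\tilde\nu_{-1}=0$.

We call $\tilde\tau=\tilde t(\rho)+\rho\tilde\nu$ the *time* of $\tilde s$, and define times on the exact path in the same way. Time increases continuously along a CG path, and $x(v)$ has time $T(v)$.

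By Lemma 2, $\|\tilde y(v)\|\le\Delta$ for $v\ge\rho$, so (24) holds. Take $\sigma$, $\gamma$, and $\Pi$ from Proposition 1 with radius $2\Delta$.

Now rescale $b$ and $H$ so that $\rho=\Delta=1$. Then $\sigma\asymp1/\omega$, and negligible terms remain negligible. By (7), $\tilde\nu\doteq\tilde u(1)^T(\tilde s-\tilde y(1))\lesssim1$. By (11) and Proposition 1, $\tilde t(1)\lesssim1$. Hence $\tilde\tau\lesssim1$.

*Choice of the exact point.* We claim that

$$(T(v)-\tilde\tau)(v-1)\le C\omega\qquad(1/2\le v\le2). \tag{25}$$

For $v>1$, (6) and Proposition 1 give

$$\int_1^v\frac{T(\xi)-\tilde T(\xi)}{\xi^2}\,d\xi=\delta(1)-\frac{\delta(v)}v=O(\omega).$$

The numerator is at least $T(v)-\tilde\tau$, which proves the claim.

For $v<1$, we may assume that $T(v)<\tilde\tau$. On $[v,1]$, we then have $\|y'\|\le\sum_{\rho_i>v}\mu_i\sqrt{\rho_i}\le T(v)/\sqrt v\lesssim1$. Thus $\|y(v)\|\lesssim1$, and Proposition 1 at level $v$ gives $|\delta(v)|\lesssim\omega$. The same integration proves (25).

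Let $\tau$ be the point of $[T(2),T(1/2)]$ nearest to $\tilde\tau$, and let $s$ be the point of the exact CG path with time $\tau$. Its level can be taken in $[1/2,2]$. By (25), $|\tau-\tilde\tau|\lesssim\omega$.

*Large eigenvalues.* Each of $s-s_*$ and $\tilde s-s_*$ has the form $-H^{-1}u+vP$, with $v\le2$ and $\|u\|\lesssim1$. By (7) and the bounds on the times, $P^THP\lesssim1$. Eigenvalues outside the range of $\Pi$ exceed $\sigma$, so

$$\|(I-\Pi)(s-\tilde s)\|\lesssim\sqrt\omega. \tag{26}$$

*Small eigenvalues.* Put $h=\max(\gamma/2,\omega)\le1/2$, $J=[1+h,1+2h]$, and $T_1=T(1+h)$. Then

$$\tilde\tau-\tilde T(1+2h)\lesssim\omega/h,\qquad T_1-T(1+2h)\lesssim\omega/h. \tag{27}$$

If $h=\gamma/2$, this follows from part 3 of Proposition 1. If $h=\omega$, it follows from $\tilde\tau\lesssim1$ and (25).

Let $\bar u=\Pi u(1)$. For $1\le v\le1+2h$, (11) and Proposition 1 give

$$\|\Pi u(v)-\bar u\|+\|\Pi\tilde u(v)-\bar u\|\lesssim\sqrt h,\qquad\|\Pi(y(v)-\tilde y(v))-\delta(v)\bar u\|\lesssim\omega\sqrt h. \tag{28}$$

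Define $X=\Pi x-T\bar u$ and $\tilde X=\Pi\tilde x-\tilde T\bar u$, and average over $J$ with weight $v^{-2}$. By (6) and (28), the averages of $X$ and $\tilde X$ differ by $O(\omega/\sqrt h)$. Those of $T$ and $\tilde T$ differ by $O(\omega/h)$.

By (6), (27), and (28), the average of $X$ is within $O(\omega/\sqrt h)$ of $X(1+h)$. Likewise, the average of $\tilde X$ is within $O(\omega/\sqrt h)$ of $\Pi\tilde s-\tilde\tau\bar u$. Since $h\ge\omega$,

$$\|\Pi\tilde s-\tilde\tau\bar u-X(1+h)\|\lesssim\sqrt\omega,\qquad|\tau-T_1|\lesssim\omega/h. \tag{29}$$

It remains to move along the exact path from time $T_1$ to time $\tau$. Substitute $u_i-u(1)=\int_1^{\rho_i}u'\,dv$ in (6). We get

$$\Pi s-\tau\bar u-X(1+h)=\Pi\int fu'\,dv,$$

where

$$f(v)=\begin{cases}-(\tau-T(v))_+,&v<1,\\ \min(T(v),\tau)-\min(T(v),T_1),&v>1.\end{cases}$$

This function vanishes outside $[1/2,2]$. We bound it on three intervals using (25) and (29).

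- If $v<1$ and $f(v)\ne0$, then $\tau\le\tilde\tau$. So $|f(v)|\lesssim\min(1,\omega/(1-v))$.
- If $1<v<1+h$, then $|f(v)|\le|\tau-T_1|\lesssim\omega/h$.
- If $v\ge1+h$ and $f(v)\ne0$, then $T(v)>\tau\ge\tilde\tau$. So $|f(v)|\lesssim\omega/(v-1)$.

Hence $\int f^2\lesssim\omega+\omega^2/h\lesssim\omega$. By (11), (29), and $|\tau-\tilde\tau|\lesssim\omega$, we conclude that $\|\Pi(s-\tilde s)\|\lesssim\sqrt\omega$. Together with (26), this proves (4) for CG.

### 6.3. Other radii and the truncated step

We return to the scaling $\|H\|=\|b\|=1$. The exact first step length is at least $1$, and the computed one is at least $1/2$. If $\Delta<1/4$, then $\tilde s$ lies on the first computed segment, within $O(\epsilon\Delta)$ of the first exact segment.

Next take $\Delta=2\|s_*\|$. The exact path lies in the ball of radius $\|s_*\|$. For small $\epsilon$, (4) therefore prevents the computed path from reaching the sphere of radius $\Delta$. This proves part 1 of Corollary 1, and Theorem 1 for all larger radii.

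For part 2 of Corollary 1, let $\Delta'$ be the norm of the exact point nearest to $\tilde s$. This gives the first assertion. By (10),

$$\|s(\Delta')-s(\Delta)\|^2\le|\Delta'^2-\Delta^2|,$$

which gives the second when $\vartheta\le1$. When $\vartheta>1$, the second assertion is trivial. ∎

## 7. Sharpness

*Proof of Theorem 2.* Let $m=\lceil2\sqrt{\log(1/\epsilon)}\,\rceil$ and $n=m^2$. Take

$$H=\operatorname{diag}(\lambda_1,\dots,\lambda_{2n}),\qquad\lambda_j=(2j-1)^2.$$

For $j\le n$ and $j\ne m$, set $b_j=j$. Set $b_m=1/m$ for CR and $b_m=1$ for CG. For $j>n$, set $b_j=0$.

Obtain $\tilde b$ by replacing these zeros with $e^{-n/4}$. Then $\|\tilde b-b\|\le\epsilon\|b\|$ and $\|s_*\|\asymp1$, and the condition number is at most $16n^2$.

The two exact computations end after $p=n$ and $p=2n$ steps, respectively. We compare their last segments, using a known description of the next-to-last residual (cf. Ipsen (2000)). For either right-hand side, temporarily denoted by $b$, let

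$$a_j=\frac1{b_j}\prod_{i\le p,\ i\ne j}\frac{\lambda_i}{\lambda_i-\lambda_j}\qquad(j\le p).$$

By Lagrange interpolation at $0$, the residuals available at step $p-1$ are exactly the vectors $r\in\mathbb R^p$ with $a^Tr=1$. CR minimizes $\|r\|$ over this set, and CG minimizes $r^TH^{-1}r$. The errors $e=H^{-1}r$ at that step are therefore

$$e=\frac{H^{-1}a}{a^Ta}\quad\text{for CR},\qquad e=\frac a{a^THa}\quad\text{for CG}. \tag{30}$$

The product formula $\cos(\pi\sqrt z/2)=\prod_{i\ge1}(1-z/(2i-1)^2)$ gives

$$|a_j|=\frac{4F_p(j)}{\pi(2j-1)b_j},\qquad F_p(j)=\prod_{i>p}\Big(1-\frac{\lambda_j}{(2i-1)^2}\Big)\in(0,1).$$

We have $1/(4p+2)\le\sum_{i>p}(2i-1)^{-2}\le1/(4p)$. As $m\to\infty$, it follows that

$$F_p(1)\to1,\qquad F_n(m)\to e^{-1},\qquad F_{2n}(m)\to e^{-1/2}.$$

For $j>n$, it also follows that $F_{2n}(j)\le e^{-n/2}$, and hence $|a_j|\le e^{-n/4}$.

The denominators in (30) are thus bounded, and $a_1\to4/\pi$. So $e_1\ge c_1$ in both computations, for an absolute constant $c_1\in(0,1]$. Moreover,

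$$\Big|\frac{e_m}{e_1}\Big|\sim\frac{F_p(m)}{8m^2}\quad\text{for CR},\qquad\Big|\frac{e_m}{e_1}\Big|\sim\frac{F_p(m)}{2m}\quad\text{for CG}. \tag{31}$$

The zeros of the CR residual polynomials lie in $[\lambda_1,\lambda_p]$, so every CR residual has a nonnegative first coordinate. By subsection 3.2, the first coordinate of the error is then nonincreasing along the paths of both methods.

Choose $\tilde s$ on the last segment for $\tilde b$ so that its error has first coordinate $c_1/2$. Every point of the path for $b$ that precedes the last segment is at distance at least $c_1/2$ from $\tilde s$.

Now project onto coordinates $1$ and $m$. The two solutions have the same projection, and the two last segments lie on lines through it. By (31), their slopes tend to zero and differ by at least $c/m^2$ for CR and $c/m$ for CG. The distance from $\tilde s$ to the whole path for $b$ is therefore at least $c/m^2$ and $c/m$, respectively.

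Finally, $\tilde s$ is the truncated step for $\Delta=\|\tilde s\|$. Its first coordinate is at least $1/2$, so $\Delta\asymp\|s_*\|$. All preceding residuals have norm at least $c_1$, which exceeds $\epsilon^{c_0}\|b\|$ for small $\epsilon$. Since $m^2\asymp\log(1/\epsilon)$, the theorem follows. ∎

## 8. Discussion

Under the assumptions of Theorem 1, rounding can change how quickly CR and CG traverse their paths, but the displacement of the paths tends to zero with $\epsilon$, uniformly in the problem and relative to $\|s_*\|$. This is the form of stability that a trust-region method needs, because a boundary step is determined by the radius and not by the iteration count.

Theorem 2 perturbs only the data. Reorthogonalization therefore cannot improve the worst-case orders in this error model, and the difference between CR and CG is a property of their exact paths. The lower bound uses a normwise perturbation. We do not claim that a particular floating-point implementation attains it.

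The constants in Theorem 1 have not been evaluated, so the theorem is an asymptotic statement and not a numerical guarantee in double precision. Distances are measured against $\Delta$ or $\|s_*\|$. Late in the iteration, this is weaker than measuring them against the current error. We have not shown that the factor $\log(2+\|s_*\|/\Delta)$ in (3), or the square root in part 2 of Corollary 1, is necessary.

Our analysis does not cover preconditioning, Lanczos-based implementations such as MINRES, or singular and indefinite $H$. For the last of these, one must also determine how rounding affects the detection of nonpositive curvature.
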